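# Multi-indexed analysis of multithreaded programs: a dichotomy for ordering constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Pushdown Networks (DPNs) model programs that combine recursion with unbounded thread creation. They can be checked against single-indexed CARET formulas, which examine each thread separately. Properties that observe two threads at once are undecidable in general. We classify the ordering constraints between threads that can be checked. A constraint selects tuples of events by a monadic second-order formula over the call, return and creation structure, and requires each tuple to be scheduled in one of a given set $R$ of orders. Model checking for the resulting logic, over finite and infinite runs, is decidable if and only if every allowed $R$ is *permeable*: adjacent blocks that $R$ allows to be swapped simultaneously can also be shuffled independently. Stable global predicates definable in the same monadic logic can be added. With nested locks, every nontrivial $R$ leads to undecidability. Permeable relations remain decidable with nested locks if tuples are selected by Boolean combinations of conditions that each concern events of one thread.

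## 1 Introduction

A pushdown system describes one recursive thread. A Dynamic Pushdown Network (DPN) [4] lets such threads create further threads without bound. Song and Touili [17] showed that DPNs can be checked against single-indexed LTL and CTL formulas, which assign a separate requirement to each thread. Nguyen and Touili [15] extended this to CARET [1], the temporal logic of calls and returns. They also treated regular valuations and nested locks, and proposed an application to concurrent malware. Both works stop at single-indexed formulas because double-indexed ones, whose propositions observe two threads at once, are undecidable [8].

A single-indexed formula cannot distinguish two interleavings of the same threads. It cannot say, for instance, that one thread uses a resource after another has obtained it. We consider requirements of the following form:

> every tuple of events $(e_1,\dots,e_k)$ that matches the pattern $\alpha$ occurs in one of the orders listed in $R$.

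The pattern is a monadic second-order (MSO) formula about threads, matching calls and returns, and thread creation. The events may belong to different threads. Closing these constraints under negation, nesting and MSO operations gives a multi-indexed logic $\mathrm{MI}[\mathcal R]$, where $\mathcal R$ is the set of relations $R$ that may be used. It always contains single-indexed CARET. We prove the following.

1. Model checking DPNs against $\mathrm{MI}[\mathcal R]$ is decidable **if and only if** every relation in $\mathcal R$ is permeable, a finite combinatorial condition (Theorem 3). In that case it takes polynomial time for each fixed formula. Any single non-permeable relation gives undecidability, even without recursion.
2. Decidability persists if we add MSO-definable stable predicates of the global history (Theorem 4).
3. With finitely many nested, non-reentrant locks, $\mathrm{MI}[\mathcal R]$ is decidable exactly when every relation is empty or full (Theorem 6). Permeable relations remain decidable for patterns that are Boolean combinations of conditions each concerning events of one thread (Theorem 5).

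We do not bound the number of threads, the recursion depth or the number of context switches. The difficulty is that a schedule is a linear order on an infinite tree of events, and a tree automaton cannot guess such an order. We show that for permeable relations it suffices to record the order of boundedly many events at each node. Conversely, a minimal failure of permeability yields a weak form of mutual exclusion, which is enough to make two families of threads advance together.

**Related work.** The logic NTL [11] and the regular objectives of [13] go beyond single-indexed formulas, but they describe the tree of events and cannot refer to its schedule. Kahlon and Gupta [8,9] study double-indexed LTL for a fixed number of threads, and [5] studies action-based LTL for process rewrite systems. These works classify fragments by their temporal operators. Reachability with stable constraints on child threads is treated in [4], and DPNs with nested locks in [12,13,18].

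The closest result is by Toruńczyk and Zeume [20]. They decide countable satisfiability for two-variable logic with a tree, MSO-definable atoms and an additional linear order. They do so by keeping extremal values in registers along the tree, and our bags develop this idea. Their linear order is arbitrary, whereas a schedule is finite or of type $\omega$, and they do not consider relations of higher arity. Bodirsky and Kára [3] classify order relations by the complexity of finite constraint satisfaction. Our boundary is different: betweenness is NP-complete there and permeable here.

The selection of dominating tuples follows the method of representative families [14] and the link between Helly properties and co-matchings [7]. Making critical sections atomic, and synchronizing threads through overlapping critical sections, are ideas from [10,12].

## 2 Order Relations and Permeability

Let $[k]=\{1,\dots,k\}$. An *ordering* of $[k]$ is a word in which each element of $[k]$ occurs exactly once. An *order relation* of arity $k$ is a set $R$ of orderings. It is *trivial* if it contains none or all of them. For distinct elements $\bar e=(e_1,\dots,e_k)$ of a linear order $<$, the ordering $\mathrm{ord}_<(\bar e)$ lists the indices by increasing entries.

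**Definition 1.** A *zoning* is a sequence $(X_1,Y_1\mid\dots\mid X_r,Y_r)$ of possibly empty words whose concatenation is an ordering. Its two *extremes* are
$$X_1Y_1\cdots X_rY_r\qquad\text{and}\qquad Y_1X_1\cdots Y_rX_r .$$
Its *mixtures* are the words $M_1\cdots M_r$, where each $M_i$ is a shuffle of $X_i$ and $Y_i$. A relation is *permeable* if, whenever it contains both extremes of a zoning, it contains all its mixtures.

All relations of arity at most two are permeable, including *precedence* $\{12\}$. The relation "1 is not first" is permeable in every arity: if 1 is first in a mixture, it is first in one of the extremes. The same holds for "1 is not last". Permeable relations are closed under intersection, so *betweenness* $\{213,312\}$ is permeable.

The following relations are not permeable.

| Relation | Allowed extremes | Forbidden mixture |
|---|---|---|
| 3 does not lie between 1 and 2 | 123, 312 | 132 |
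| Mutual exclusion $\{1234,3412\}$ | 1234, 3412 | 1324 |
| 1 precedes 2 iff 3 precedes 4 | 1234, 2143 | 2134 |

The first row underlies double-indexed invariants. It forbids an event while another thread is between two given steps.

## 3 Dynamic Pushdown Networks (DPNs)

### 3.1 Definitions

**Definition 2.** A DPN $\mathcal M$ has finite sets $P$ of control locations and $\Gamma$ of stack symbols, an initial pair $p_0\gamma_0$, and finitely many rules
$$p\gamma\to p'\omega\vartriangleright d,\qquad \omega\in\Gamma^{\le2},\quad d\in\{\Box\}\cup P\Gamma .$$
A rule is a *call*, an *internal* rule or a *return* according as $|\omega|$ is 2, 1 or 0. It carries a set of atomic propositions, which include its kind and whether $d=\Box$.

A thread at $p$ with $\gamma$ on top of its stack may move to $p'$ and replace $\gamma$ by $\omega$. If $d\ne\Box$, this step also creates a thread in configuration $d$. The separate processes of [15] are merged here and can be told apart by propositions. Stack operations other than procedure calls and returns can be encoded as specially labelled calls and returns.

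An *execution* consists of a nonempty sequence of steps from $p_0\gamma_0$, together with a sequence of steps for each created thread. These sequences may be finite or infinite. Their steps are the *events*. We view an execution as a labelled structure
$$G=(E,\mathit{next},\mathit{spawn},\mathit{match}).$$
Here *next* links consecutive events of a thread, *spawn* links a creating event to the first event of the new thread, and *match* links a call to its matching return.

A *schedule* is a strict linear order $\prec$ on $E$ that contains *next* and *spawn* and gives every event finitely many predecessors. A *run* is a pair $(G,\prec)$. The convention of [15] that all threads run forever is an MSO condition on $G$. Under it, the schedules are the interleavings that are fair to all threads.

**MSO formulas always refer to $G$ alone, never to $\prec$.**

We arrange $E$ in a tree $T$. The parent of a matched return is its call. The parent of any other non-initial event is its *next*- or *spawn*-predecessor. Children are distinguished by the kind of edge, so a node has at most four neighbours. Every schedule places a parent before its children. We use the following standard facts.

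**Proposition 1** ([2,11,16,19]).

- (a) The relations of $G$ and of $T$ are MSO-definable from each other. Finiteness of sets and transitive closures of definable binary relations are MSO-definable.
- (b) The trees of executions of $\mathcal M$ are recognized by a Büchi tree automaton computable in polynomial time.
- (c) MSO formulas translate effectively into nondeterministic parity tree automata. Emptiness of these is decidable, in polynomial time for a fixed number of priorities.

In (b), the automaton guesses at each call whether and by which rule it returns, and checks the procedure body against this guess. The Büchi condition ensures that the bodies of matched calls are finite.

### 3.2 Multi-indexed formulas for DPNs

**Definition 3.** Let $\mathcal R$ be a set of order relations. In a run, a formula $\varphi$ of $\mathrm{MI}[\mathcal R]$ denotes a set $[\![\varphi]\!]$ of events. If $\bar\varphi$ is a possibly empty list of formulas, the following are formulas.

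- $\beta(\bar\varphi)$, for an MSO formula $\beta(x,\bar Z)$. It holds at $x$ if $G\models\beta(x,[\![\bar\varphi]\!])$.
- The *modality* $[\alpha\Rightarrow R](\bar\varphi)$, for $R\in\mathcal R$ of arity $k$ and an MSO *pattern* $\alpha(x,y_1,\dots,y_k,\bar Z)$. It holds at $x$ if there is no *violation* at $x$, that is, no tuple $\bar e$ of distinct events with
$$G\models\alpha(x,\bar e,[\![\bar\varphi]\!])\quad\text{and}\quad \mathrm{ord}_\prec(\bar e)\notin R .$$

The event $x$ may itself occur in $\bar e$. A run satisfies $\varphi$ if its initial event does.

As in [15], *model checking* asks whether some run of $\mathcal M$ satisfies $\varphi$. The logic is closed under negation, so this also covers the question whether all runs do.

The first clause expresses every MSO property of executions. This includes single-indexed CARET, since CARET is MSO-definable on a thread [1,2]. With precedence, the logic also contains two-variable first-order logic over $\prec$ and MSO-definable atoms. Indeed, a quantifier $\exists y$ splits into the cases $y=x$, $y\prec x$ and $x\prec y$, and the last two are negated modalities.

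## 4 Applications

Nguyen and Touili [15] describe the worm Bagle by one formula per thread. The formula for the main thread says that `GetModuleFileNameA` returns and that `RegSetValueExA` is called afterwards. A variant that gives these calls to two different threads escapes this formula.

Let $\mathit{sib}(x,y)$ be the MSO formula stating that the threads of $x$ and $y$ were created by the same procedure activation. Let $\alpha(x,y_1,y_2)$ state that $y_1=x$, that $x$ calls `RegSetValueExA`, that $y_2$ returns from `GetModuleFileNameA`, and that $\mathit{sib}(x,y_2)$. Then $\neg[\alpha\Rightarrow\{12\}]$ holds at the registry calls made after a sibling thread has obtained the file name.

Constraints can also describe synchronization. A join is a precedence constraint from the last event of a child to an event of its parent. Suppose instead that scanner threads are created in pairs, and a sender waits for one member of each pair. This is the relation "1 is not first", applied to the sending event and the two terminations. Both constraints are permeable. We can therefore restrict attention to the schedules that obey them and still verify liveness properties.

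By contrast, the requirement that requests finish in the order in which they began is the last row of the table. Allowing it with arbitrary patterns makes model checking undecidable.

## 5 Multi-indexed model-checking for DPNs

### 5.1 Dominating sets of tuples

Fix $R$ of arity $k$. A *partial tuple* is an injective map from a set $D\subseteq[k]$, its domain, into a linear order. Let $u$ and the members of a finite set $W$ have domain $D$. A *context* is a partial tuple $z$ with domain $[k]\setminus D$ whose entries are new points, inserted anywhere among the entries of $u$ and $W$. It *defeats* $u$ if $\mathrm{ord}(u\cup z)\notin R$.

The set $W$ *dominates* $u$ if every context that defeats $u$ defeats some member of $W$. Domination depends only on the relative order of the entries of $u$ and $W$.

**Lemma 1.** *If $R$ is permeable, one can compute a number $b$ such that every finite set $U$ of partial tuples with a common domain has a subset of size at most $b$ that dominates every member of $U$.*

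*Proof.* Place the entries of $U$ at integers and let contexts range over non-integer reals. This realizes every insertion. Take an inclusion-minimal subset $\{u_1,\dots,u_n\}$ that dominates all of $U$. By minimality, for each $i$ some context $z_i$ defeats $u_i$ and no other $u_j$. Put $t_i=u_i\cup z_i$.

Colour each pair $i<j$ by the relative order, including equalities, of the $2k$ entries of $t_i$ and $t_j$. By Ramsey's theorem, there is $b$, computable from $k$, such that $n>b$ gives a monochromatic triple. Suppose this happens, and rename the triple $1,2,3$. Within it, the comparison of $t_i(a)$ with $t_j(c)$ depends only on $a$, $c$ and the comparison of $i$ with $j$. In particular, the three tuples have the same ordering $\sigma\notin R$.

Call indices $a,c$ *linked upwards* if $t_i(a)<t_j(c)$ and $t_i(c)<t_j(a)$ whenever $i<j$. Call them *linked downwards* if this holds whenever $i>j$. Both relations are transitive, as one sees by using all three tuples. An index with an upward link is thus linked upwards to itself, so its values increase with $i$. Likewise, the values of an index with a downward link decrease. No index has links of both kinds, so "equal or linked" is an equivalence relation.

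Write $a\ll c$ if $t_i(a)<t_j(c)$ for all $i,j$. Suppose that $a$ precedes $c$ in $\sigma$ but $a\not\ll c$. Then $t_i(c)\le t_j(a)$ for some $i\neq j$. If $i<j$, we get
$$t_1(a)<t_1(c)\le t_2(a)<t_2(c)\le t_3(a),$$
so $a,c$ are linked upwards. If $i>j$, they are linked downwards by symmetry. Hence inequivalent indices are ordered by $\ll$ as in $\sigma$. Since $\ll$ is transitive and never holds between linked indices, the classes are consecutive factors of $\sigma$.

The classes occur in this same order in $u_1\cup z_2$ and in $u_2\cup z_1$. Within an upward class, $u_1\cup z_2$ lists first the indices in $D$ and then the others, each group in the order $\sigma$. The tuple $u_2\cup z_1$ swaps the two groups. In a downward class the roles are reversed, and in a singleton class one group is empty.

The orderings of these two tuples are therefore the extremes of a zoning that has $\sigma$ as a mixture. Both belong to $R$, because $z_i$ defeats only $u_i$. This contradicts permeability. ∎

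### 5.2 From model checking of DPNs to MSO on trees

We repeatedly use an elementary fact about finite partial orders:

(∗) A linear extension of an induced suborder extends to a linear extension of the whole order.

**Certificates.** A *precedence order* is a strict partial order $\lhd$ on $E$ that contains *next* and *spawn* and gives every event finitely many predecessors. An ordering $\sigma$ is *possible* for a tuple $\bar e$ if $i$ precedes $j$ in $\sigma$ whenever $e_i\lhd e_j$.

Consider a modality $[\alpha\Rightarrow R]$ with fixed values of its set parameters. We say that $\lhd$ *certifies* a set $Z$ for it if the following hold.

- **(C1)** If $x\in Z$ and $\bar e$ is a tuple of distinct events with $\alpha(x,\bar e)$, then every ordering possible for $\bar e$ is in $R$.
- **(C2)** If $x\notin Z$, there are an ordering $\sigma=\sigma'\sigma''\notin R$ and events $e_i$, for $i$ in $\sigma'$, forming a $\lhd$-chain in the order $\sigma'$, with the following property. For every finite $F\subseteq E$, they can be completed by events outside $F$ to a tuple $\bar e$ of distinct events that satisfies $\alpha(x,\bar e)$ and for which $\sigma$ is possible.

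Intuitively, (C2) fixes the early part of a violation and leaves the rest to be arranged arbitrarily late.

A *certificate* for $\varphi$ consists of a precedence order and a set $Z_\psi$ for every subformula $\psi$, subject to two requirements. If $\psi=\beta(\bar\psi)$, then $Z_\psi$ is the set defined by $\beta(x,Z_{\bar\psi})$. If $\psi$ is a modality with arguments $\bar\psi$, then the order certifies $Z_\psi$, with parameters $Z_{\bar\psi}$.

**Lemma 2.** *Given a certificate, there is a schedule extending $\lhd$ in which $[\![\psi]\!]=Z_\psi$ for all subformulas $\psi$.*

*Proof.* We build the schedule by appending finite lists of events. The events listed so far always form a $\lhd$-downward closed set, in an order compatible with $\lhd$. We perform the following countably many tasks, one after another.

- For an event $e$: append its missing predecessors and then $e$, unless it is already listed.
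- For a modality $\psi$ and an event $x\notin Z_\psi$: first list the chain given by (C2), as in the previous task. Let $F$ be the set of events now listed, and take a completion outside $F$. Append its new entries and their missing predecessors in an order extending both $\lhd$ and $\sigma''$. Such an order exists by (∗). The tuple then has ordering $\sigma$.

The result is a schedule. We conclude by induction on subformulas. For a modality $\psi$, condition (C1) excludes violations at events of $Z_\psi$, and the tasks supply violations at all other events. ∎

**Bags.** To guess $\lhd$ in MSO, we generate it locally. An *$N$-bag system* assigns to each node $v$ a set $B(v)$ of at most $N$ events, with $v\in B(v)$. It must satisfy the *path condition*: if $e\in B(v)$, then $e$ belongs to every bag on the tree path from $v$ to $e$. Given a schedule, write $e\to_B f$ if $e\prec f$ and some bag contains both events.

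**Lemma 3.** *For each $N$ one can compute an MSO formula $\delta_N(x,y,\bar P)$ that defines any such relation $\to_B$, for suitable values of the set variables $\bar P$.*

*Proof.* Number each bag in the order $\prec$. Label $v$ with its own number in $B(v)$, and with the pairs $(i,j)$ such that element $i$ of $B(v)$ is element $j$ of the parent's bag. There are finitely many labels, so sets $\bar P$ can encode them. By the path condition, $e$ is element $i$ of $B(v)$ exactly when these identifications connect $(v,i)$ to the position of $e$ in $B(e)$. This is reachability in $N$ copies of $T$, which is MSO-definable. Finally, $e\to_Bf$ holds when $e$ has a smaller number than $f$ in some bag. ∎

**Computing bags on a prefix.** Fix a run and a modality $[\alpha\Rightarrow R]$ with $R$ permeable. Give its parameters their true values.

For neighbours $v,w$ in $T$, the *side* $T_{vw}$ is the component containing $w$ when the edge $vw$ is deleted. Partial tuples $u,u'$ in $T_{vw}$ are *equivalent* if they have the same domain and
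$$\alpha(x,u\cup z)\iff\alpha(x,u'\cup z)$$
for all $x$ and all completions $z$ outside $T_{vw}$.

There are at most $h=2^{k+|Q|}$ classes, where $Q$ is the state set of a tree automaton for $\alpha$. Indeed, the class of $u$ is determined by its domain and by the set of states at the deleted edge that admit an accepting partial run on the side marked with $u$.

Let $E_n$ consist of the first $n$ events, or of all events if there are fewer. It is a finite subtree of $T$. For neighbours $v,w\in E_n$, define two sets by induction on $|T_{vw}\cap E_n|$.

- $U_n(v,w)$ contains the partial tuples in $T_{vw}\cap E_n$ whose restriction to $T_{ww'}$ lies in $W_n(w,w')$ for every neighbour $w'\ne v$ of $w$ in $E_n$.
- $W_n(v,w)$ is the union of the subsets given by Lemma 1, under the order $\prec$, for the equivalence classes of $U_n(v,w)$.

Let $B_n(v)$ consist of $v$ and all entries of the sets $W_n(v,w)$. Its size is at most $N=1+4kbh$. All entries of $U_n(v,w)$ lie in $B_n(w)$. In particular, the path condition holds on $E_n$.

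**Lemma 4.** *Let $<$ be a linear order on $E_n$ that agrees with $\prec$ on every bag $B_n(v)$. If $x\in E_n$ has a violation within $E_n$ under $<$, then it has a violation within $B_n(x)$ under $\prec$.*

*Proof.* We prove the following claim by induction on $|T_{vw}\cap E_n|$. If $x\notin T_{vw}$, then the part in $T_{vw}$ of any violation at $x$ within $E_n$ under $<$ can be replaced by a member of $W_n(v,w)$, leaving a violation under $<$.

First apply the induction hypothesis to the smaller sides $T_{ww'}$ in turn. The part in $T_{vw}$ is now some $u\in U_n(v,w)$. The members of $W_n(v,w)$ equivalent to $u$ dominate it under $\prec$. They also dominate it under $<$, since all entries concerned lie in $B_n(w)$. The rest of the violation is a context that defeats $u$, so it defeats one of these members. Substituting that member preserves $\alpha$, by equivalence. This proves the claim.

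Apply it to all sides $T_{xw}$ with $w\in E_n$. The resulting violation lies in $B_n(x)$, where the two orders agree. ∎

**Passing to infinite runs.** By diagonalization, choose an infinite set $\mathcal N$ of integers along which each statement "$e\in B_n(v)$" is eventually constant. Let $B(v)$ contain the events for which it is eventually true. This is an $N$-bag system.

**Lemma 5.** *Every precedence order $\lhd$ that contains $\to_B$ and is contained in $\prec$ certifies the set $Z$ of events at which the modality holds.*

*Proof.* For (C1), let $x\in Z$, let $\bar e$ satisfy $\alpha(x,\bar e)$, and let $\sigma$ be possible for $\bar e$. Choose $m$ such that $E_m$ contains $x$ and $\bar e$. Choose $n\ge m$ in $\mathcal N$ such that
$$B_n(v)\cap E_m=B(v)\cap E_m\qquad\text{for all }v\in E_m .$$

Suppose that $e,f\in E_m$ share a bag $B_n(v)$. By the path condition, they also share the bag of the node where the three paths between $v,e,f$ meet. That node lies between $e$ and $f$, hence in $E_m$. So $e\to_{B_n}f$ implies $e\to_Bf$. Moreover, a $\to_{B_n}$-path that ends in $E_m$ lies entirely in $E_m$, because it increases in $\prec$. Thus the transitive closure of $\to_{B_n}$, restricted to $E_m$, is contained in $\lhd$.

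By (∗), some linear order $<$ on $E_n$ extends $\to_{B_n}$ and gives $\bar e$ the ordering $\sigma$. It agrees with $\prec$ on every bag. If $\sigma\notin R$, Lemma 4 gives a violation at $x$ under $\prec$, contradicting $x\in Z$.

For (C2), let $x\notin Z$. For all large $n\in\mathcal N$, Lemma 4 gives a violation $\bar e^{\,n}$ within $B_n(x)$. Pass to a subsequence on which its ordering is a constant $\sigma$, and each entry either is constant or eventually leaves every finite set. The indices of the constant entries form a prefix $\sigma'$ of $\sigma$. These entries belong to $B(x)$, so they form a $\lhd$-chain. For large $n$, the other entries complete them outside any given finite set. The ordering $\sigma$ is possible because $\lhd$ is contained in $\prec$. ∎

We can now state the positive result.

**Theorem 1.** *Given a formula $\varphi$ whose relations are permeable, one can compute an MSO sentence that holds in an execution $G$ exactly when some schedule of $G$ satisfies $\varphi$. Model checking DPNs against such formulas is decidable. For fixed $\varphi$, it takes time polynomial in the size of the DPN.*

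*Proof.* The sentence guesses the sets $Z_\psi$ and, for each modality, parameters for its formula $\delta_N$. Let $\lhd$ be the transitive closure of *next*, *spawn* and the relations so defined. The sentence states that these data form a certificate and that the initial event lies in $Z_\varphi$. All conditions are MSO-expressible by Proposition 1(a).

Lemma 2 gives soundness. Conversely, given a satisfying schedule, take the true sets $[\![\psi]\!]$ and encode the bag systems above by Lemma 3. Then $\lhd$ is contained in $\prec$, so it is a precedence order, and Lemma 5 applies.

The sentence does not depend on $\mathcal M$. To decide model checking, intersect its automaton with that of Proposition 1(b) and test emptiness. For fixed $\varphi$, the product has polynomial size and a fixed number of priorities. ∎

*Remark.* Theorem 1 also holds if we conjoin to $\varphi$, at top level, conditions of the form "outside every finite set, some tuple satisfies $\alpha$ and has its ordering in $S$". Here $S$ may be **any** order relation. The certificate asks instead for tuples with a possible ordering in $S$. In Lemma 2, each condition adds infinitely many tasks of the second kind, with $\sigma'$ empty. For threads that run forever, we can thus ask that two of them be simultaneously at given control locations infinitely often.

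### 5.3 From Post's correspondence problem to model checking

**Expressing precedence.** In the DPNs below, the initial thread begins with $k$ dummy events. Certain events of the other threads are called *main*. Each main event is followed in its thread by $k$ padding events of its own.

**Lemma 6.** *Let $R$ be nontrivial of arity $k$. To distinct main events $x,y$ one can assign, MSO-definably, a tuple whose ordering is in $R$ exactly when $x\prec y$.*

*Proof.* Take a longest word $w$ that is a prefix both of an ordering in $R$ and of an ordering outside $R$. The remaining letters split into nonempty sets $J,J'$ such that an ordering beginning with $w$ is in $R$ exactly when its next letter is in $J$. Map $w$, in order, to dummy events. Map $J$ to consecutive events starting at $x$, and $J'$ to consecutive events starting at $y$. ∎

**Expressing exclusion.** Let $R$ be non-permeable, and hence nontrivial. A *defect* is a zoning with both extremes in $R$ and some mixture outside $R$. Zone $i$ is *active* if $X_i$ and $Y_i$ are both nonempty. The *weight* of a zoning is the total length of its active zones. Fix a defect $(X_1,Y_1\mid\dots\mid X_r,Y_r)$ of least weight and an active zone $q$.

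Consider two *teams*, each owning a list of $2k$ events for each zone, with all events distinct. An *instance* is a tuple formed as follows. One team carries all the words $X_i$ and the other carries all the words $Y_i$. Each word is mapped, in order, to a sublist of its team's list for that zone. Assume that the schedule follows the order of each list, and places all events of zone $i$ before those of zone $i+1$.

**Lemma 7.**

- *(a) If the same team's list precedes the other's in every zone, then every instance has its ordering in $R$.*
- *(b) If, in zone $q$, the first halves of both lists precede the second halves of both lists, then some instance has its ordering outside $R$.*

*Proof.* In (a), every instance is ordered as one of the extremes. For (b), there are two cases.

*Case 1: $q$ is the only active zone.* Write a forbidden mixture as $wMw'$, where $M$ is a shuffle of $X_q$ and $Y_q$. By symmetry, assume that $M$ begins with the first letter $c$ of $X_q=cX'$. The zoning
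$$(wc,\varepsilon\mid X',Y_q\mid w',\varepsilon)$$
has smaller weight, so it is not a defect. It has the forbidden mixture $wMw'$ and the allowed extreme $wX_qY_qw'$. Hence its other extreme $wcY_qX'w'$ is forbidden.

To realize this ordering, let the team owning the earliest event of zone $q$ carry the words $X_i$. Map $c$ to that event, $Y_q$ into the other team's first half, and $X'$ into the first team's second half.

*Case 2: another zone is active.* In each zone $i\neq q$, some team's first half precedes the other team's second half, as one sees by comparing the $k$th events of the two lists. Use these two halves. With one choice of the team carrying the $X_i$, we obtain words $u$ before zone $q$ and $u'$ after it, made of factors $X_iY_i$ or $Y_iX_i$. With the other choice, we obtain $\tilde u,\tilde u'$, in which every such factor is swapped. Under either choice, zone $q$ can realize both $X_qY_q$ and $Y_qX_q$.

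Suppose all instances are allowed. For $M\in\{X_qY_q,Y_qX_q\}$, the allowed words $uMu'$ and $\tilde uM\tilde u'$ are the extremes of a zoning of smaller weight, with $(M,\varepsilon)$ as zone $q$. Hence $vMv'\in R$ for all $v,v'$ obtained by shuffling in the other zones. For each such $v,v'$, the zoning $(v,\varepsilon\mid X_q,Y_q\mid v',\varepsilon)$ also has smaller weight and allowed extremes. So all mixtures of the original defect are allowed, a contradiction. ∎

**Comparing two words.** Let $g,g':I^*\to\Sigma^*$ be morphisms. Post's correspondence problem, which is undecidable, asks whether $g(\pi)=g'(\pi)$ for some nonempty $\pi$. Let $\#$ be a new end marker, and let $n,m$ be the lengths of $g(\pi)\#$ and $g'(\pi)\#$.

A finite-state initial thread guesses $\pi$ letter by letter. While doing so, it creates two teams of workers,
$$A_0,\dots,A_{6n+2}\qquad\text{and}\qquad B_0,\dots,B_{6m+2},$$
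each team in order of index. Workers $A_{6l-5},\dots,A_{6l}$ carry letter $l$ of $g(\pi)\#$. The $B$-workers carry $g'(\pi)\#$ in the same way. The remaining workers carry a blank.

The *colour* of a worker records its team, its letter and its index modulo 6. Workers $A_i$ and $B_j$ *clash* if

- $i-j\equiv3\pmod 6$, or
- $i\equiv3\pmod 6$ and their letters differ.

Clashing depends only on colours.

**Lemma 8.**

- *(a) If $g(\pi)=g'(\pi)$, then $A_i$ and $B_j$ do not clash when $|i-j|\le2$.*
- *(b) Suppose a path of pairs $(i,j)$ starts at $(0,0)$ and increments one coordinate at a time until $i=6n$ or $j=6m$. If it meets no clash, then $g(\pi)=g'(\pi)$.*

*Proof.* If $i=6l-3$ and $|i-j|\le2$, then both workers carry letter number $l$ of their words. This proves (a).

In (b), the first clash condition keeps $|i-j|\le2$ throughout. The path therefore reaches $i\ge6\min(n,m)-2$, and visits $i=6l-3$ for every $l\le\min(n,m)$. By the second condition, the words agree at these positions. The end marker makes them equal. ∎

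**Theorem 2.** *If $R$ is not permeable, model checking DPNs against $\mathrm{MI}[\{R\}]$ is undecidable. This holds even if all rules are internal, only the initial thread creates threads, and the formula is the conjunction of an MSO sentence and one modality without subformulas.*

*Proof.* Use the initial thread above. Each worker performs $k$ main events for each of the zones $1,\dots,r$ in turn, with padding, and stops. Its events are labelled by zone and colour. The MSO sentence requires all threads to run to completion. The modality imposes the following conditions.

1. Main events of zone $i$ precede those of zone $i+1$.
2. Within a zone and a team, main events are ordered by worker index.
3. In zone $q$, the main events of $A_0,B_0$ precede those of $A_1,B_1$.
4. Whenever $A_i$ and $B_j$ clash, with $i\le6n$ and $j\le6m$, all instances on the following lists have their ordering in $R$. In each zone, one list consists of the main events of $A_i$ followed by those of $A_{i+2}$. The other is formed likewise from $B_j$ and $B_{j+2}$.

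Conditions 1–3 are expressed through Lemma 6. All tuples involved are MSO-definable from the labels and the order of creation. One disjunction of patterns therefore suffices.

Suppose $g(\pi)=g'(\pi)$. Run the initial thread first, and then execute each zone in the order $A_0,B_0,A_1,B_1,\dots$. Conditions 1–3 hold. By Lemma 8(a), clashing workers have $|i-j|\ge3$. So Lemma 7(a) gives condition 4.

Conversely, take a satisfying run. Follow the pair $(i,j)$ of indices of the last workers of each team to have performed all their main events of zone $q$. By conditions 2 and 3, this pair starts at $(0,0)$ and advances by unit steps. At $(i,j)$, workers $A_i,B_j$ have performed these events and $A_{i+2},B_{j+2}$ have performed none of them. By Lemma 7(b) and condition 4, there is no clash as long as $i\le6n$ and $j\le6m$. Lemma 8(b) gives $g(\pi)=g'(\pi)$. ∎

Theorems 1 and 2 together give the classification.

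**Theorem 3.** *For every set $\mathcal R$ of order relations, model checking DPNs against $\mathrm{MI}[\mathcal R]$ is decidable if and only if every member of $\mathcal R$ is permeable.*

## 6 Multi-indexed model-checking for DPNs with stable valuations

The regular valuations of [15] need no separate treatment. If events are labelled by their rules, the stack at an event can be read from its rule and its pending calls. Regular properties of that stack are thus MSO-definable.

We now allow propositions that depend on the progress of all threads.

**Definition 4.** For an MSO formula $\beta(x,S,\bar Z)$ with a set variable $S$, the *stable modality* $\langle\beta\rangle(\bar\varphi)$ holds at $x$ if $\beta(x,S,[\![\bar\varphi]\!])$ holds for some set $S$ of events, all scheduled strictly before $x$.

This expresses every MSO property of the set of past events that stays true when more events are executed, that is, every MSO-definable stable property in the sense of [6]. An example is "all threads descending from the current call have terminated".

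For this modality, $\lhd$ *certifies* $Z$ if the following hold, where $\unlhd$ is the reflexive closure of $\lhd$.

- **(C3)** If $x\in Z$, some finite $S$ with $\beta(x,S)$ has $y\lhd x$ for all $y\in S$.
- **(C4)** If $x\notin Z$, every finite $S$ with $\beta(x,S)$ has $x\unlhd y$ for some $y\in S$.

**Theorem 4.** *Theorem 1 remains true for formulas that use stable modalities as well as permeable relations.*

*Proof.* Conditions (C3) and (C4) are MSO-expressible, and they force the truth set $Z$ in every schedule extending $\lhd$. It remains to construct a bounded bag system with the property of Lemma 5.

Fix a run. Give its $i$th event weight $2^i$, and give a finite set the sum of its weights. Distinct finite sets have distinct weights. A set at least as heavy as a nonempty set $S$ has its last event no earlier than $\max S$.

Call two finite subsets of $T_{vw}$ equivalent if they can replace each other in $\beta$, for every $x$ and every finite remainder outside $T_{vw}$. As before, a tree automaton bounds the number of classes. Call the member of least weight in each class *light*. For $w'\neq v$, the intersection of a light set of $T_{vw}$ with $T_{ww'}$ is light. Otherwise, replacing that part would give a lighter equivalent set.

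Let $B(v)$ contain $v$ and the last events of the nonempty light sets of all sides $T_{vw}$. Such an event is either $w$ or the last event of a light set of some $T_{ww'}$. It therefore also belongs to $B(w)$, which gives the path condition. Let $\lhd$ be a precedence order containing $\to_B$.

For (C3), let the modality hold at $x$, and take $S$ of least weight with $\beta(x,S)$. Then $S$ lies before $x$, and its intersection with every side not containing $x$ is light. For $y\in S$, let $x=v_0,\dots,v_l=y$ be the tree path, and put $m_i=\max(S\cap T_{v_{i-1}v_i})$. We have
$$y\preceq m_l\preceq\dots\preceq m_1\prec x .$$
Consecutive terms share a bag, since $m_i\in B(v_{i-1})\cap B(v_i)$. Hence $y\lhd x$.

For (C4), let the modality fail at $x$, and let $S$ be finite with $\beta(x,S)$. We may assume $x\notin S$. Write $L(v,w)$ for the light set equivalent to $S\cap T_{vw}$. We claim that if $L(v,w)$ is nonempty, then $\max L(v,w)\unlhd y$ for some $y\in S$.

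In that case $S\cap T_{vw}$ is nonempty, and we use induction on the greatest distance from $w$ to one of its members. The set
$$(S\cap\{w\})\cup\bigcup_{w'\ne v}L(w,w')$$
is equivalent to $L(v,w)$, so its last event $m$ satisfies $\max L(v,w)\preceq m$. Both events lie in $B(w)$. Either $m=w\in S$, or $m=\max L(w,w')$ for some $w'$ and the induction hypothesis applies. This proves the claim.

Finally, $\bigcup_wL(x,w)$ satisfies $\beta$ at $x$, so it does not lie entirely before $x$. Thus $x\prec\max L(x,w)$ for some $w$. These two events share $B(x)$, and the claim gives (C4). ∎

## 7 DPNs with Nested Locks

**Definition 5.** An *L-DPN* is a DPN with a finite set $\mathbb L$ of locks. Each rule performs at most one acquisition or release, recorded in its label. Threads start without locks. As in [15], we assume that a thread never acquires a lock it holds, and releases only the most recently acquired lock that it still holds.

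A *section* runs from an acquisition to its release, or forever if there is no release. A schedule *respects locks* if, of any two distinct sections on the same lock, one is released before the other is acquired. Model checking for L-DPNs considers only these schedules.

**Definition 6.** A formula of $\mathrm{MI}[\mathcal R]$ is *thread-wise* if each of its patterns is a Boolean combination of MSO formulas, each of which explicitly requires its free event variables to lie in one thread.

A thread-wise modality may still order events of different threads. Conditions on a single event are unrestricted, as are the formulas $\beta(\bar\varphi)$. Patterns cannot, however, use links such as $\mathit{sib}(x,y)$. Stable modalities are not used in this section.

**Reducing to finitely many phases.** For thread-wise formulas, one global set replaces the bags.

**Lemma 9.** *Let $\varphi$ be thread-wise with permeable relations. One can compute $N$ such that every run $(G,\prec)$ has a set $C$ of at most $N$ events with the following property. If a schedule $\prec'$ agrees with $\prec$ on all pairs containing a member of $C$, then both schedules give the same truth sets to all subformulas.*

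*Proof.* It suffices to treat one modality with fixed parameters. We then take the union of the resulting sets and use induction on subformulas.

A *piece* is a nonempty partial tuple lying in one thread. Its *type* consists of its domain and the truth values of those constituents of $\alpha$ that mention only its variables. Cut a tuple into pieces according to threads, and consider a piece outside the thread of $x$. Replacing it by a piece of the same type preserves $\alpha$, provided the new thread contains neither $x$ nor any remaining entry. Indeed, constituents that mix the piece with other variables are false both before and after.

For a finite set $U$ of pieces of one type, let $W(U)$ be given by Lemma 1, under $\prec$. Define
$$\mathrm{Rep}_0(U)=W(U),\qquad \mathrm{Rep}_{j+1}(U)=W(U)\cup\bigcup_\tau\mathrm{Rep}_j(U-\tau).$$
Here $\tau$ ranges over the threads of members of $W(U)$, and $U-\tau$ omits the pieces in $\tau$. The size of $\mathrm{Rep}_j(U)$ is bounded in terms of $j$ and $b$.

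Suppose $u\in U$ avoids a set $\Theta$ of at most $j$ threads. Then some subset of $\mathrm{Rep}_j(U)$ avoids $\Theta$ and dominates $u$. To see this, take $W(U)$ if it avoids $\Theta$. Otherwise it meets some $\tau\in\Theta$, and induction applies to $U-\tau$ and $\Theta\setminus\{\tau\}$.

Let $C_n$ collect the entries of $\mathrm{Rep}_k(U)$, where $U$ ranges over the sets of all pieces in $E_n$ of a given type. Pass to a subsequence along which membership of each event in $C_n$ stabilizes, and let $C$ be the limit. Its size has a computable bound. For large $n$, the set $C_n\setminus C$ avoids any given finite set.

Let $<$ be either $\prec$ or $\prec'$, and take a violation at $x$ under $<$. We replace its pieces outside the thread of $x$, one at a time. To replace $u$, choose $n$ in the subsequence so large that $u$ lies in $E_n$, and that $C_n\setminus C$ follows $C$ and all current entries in both schedules.

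Form an auxiliary order that lists $C$ and the current entries by $<$, and then $C_n\setminus C$ by $\prec$. It agrees with $\prec$ on the union of $C_n$ and the entries of $u$. Domination therefore supplies a replacement within $C_n$ that leaves a violation in the auxiliary order. We choose it to avoid the at most $k$ threads of $x$ and of the other entries. The auxiliary order agrees with $<$ on the new tuple, because its entries from $C_n\setminus C$ lie in one thread and follow all the others. So we again have a violation under $<$.

Consider two entries of the final tuple. Either they share a thread, or one is in $C$, or one was introduced when the other was already present and follows it in both schedules. The tuple therefore has the same ordering under $\prec$ and $\prec'$. Thus $x$ has a violation under one schedule exactly when it has one under the other. ∎

**Scheduling the phases.** A schedule *follows* a partition $H_1,\dots,H_p$ of $E$ if it places $H_i$ before $H_j$ whenever $i<j$. The parts, called *phases*, may be empty.

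**Lemma 10.** *For given $p$ and $\mathbb L$, one can compute an MSO formula stating that some lock-respecting schedule follows $H_1,\dots,H_p$.*

*Proof.* Require first that phases do not decrease along *next* and *spawn*. Call a section *short* if it is acquired and released in one phase, and *long* otherwise. Each long section is held across a phase boundary or forever. We may therefore require that there be at most $p|\mathbb L|$ of them.

A *block* is the thread segment of an outermost short section, or a single event outside all short sections. Each block lies in one phase. By nesting, the acquisitions and releases of long sections are singleton blocks.

We show that a suitable schedule can be rearranged so that every block is contiguous. Within a phase, call a block *early* if its thread releases a long section in that phase, at or after the block. Call the other blocks *late*. There are finitely many early blocks. By nesting, the acquisition of a long section is late. In each phase, list first the early blocks in the order of their last events, and then the late blocks in the order of their first events.

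The thread of an early block began before the phase. So its predecessors along *next* and *spawn* within the phase belong to early blocks of the same thread. Ordering late blocks by first events also respects *next* and *spawn*. Every event still has finitely many predecessors, so the result is a schedule.

Two short sections on one lock remain disjoint, because blocks are contiguous and a thread does not reacquire a lock it holds. Now take two sections on one lock, at least one of them long. Originally, the release $r$ of one preceded the acquisition $a$ of the other. This is preserved if $r$ and $a$ lie in different phases. Otherwise, at least one of the following cases applies.

- If $r$ belongs to a long section, it is an early singleton. The block of $a$ is late or ends after $r$, so it is listed later.
- If $a$ belongs to a long section, it is a late singleton. The block of $r$ is early or begins before $a$, so it is listed earlier.

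The new schedule therefore respects locks.

The formula now guesses, for each long section, which other sections on its lock come before it and which come after. Each choice requires a release to exist and to precede an acquisition. Together with *next*, *spawn* and the phases, these requirements define a graph on blocks, with edges only between distinct blocks. The formula states that this graph is acyclic and that every block has finitely many ancestors. This is MSO-expressible.

The rearranged schedule shows that the condition is necessary. Conversely, such a graph can be listed topologically in a finite or $\omega$-sequence. Executing each block contiguously then gives a suitable schedule. ∎

**Theorem 5.** *Model checking L-DPNs against thread-wise formulas with permeable relations is decidable.*

*Proof.* Let $N$ be given by Lemma 9. An execution has a lock-respecting schedule satisfying $\varphi$ exactly when it has a partition into $2N+1$ phases such that

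1. some lock-respecting schedule follows the phases, and
2. every schedule that follows the phases satisfies $\varphi$.

Sufficiency is immediate. For necessity, take as phases the members of $C$ and the intervals they delimit.

Condition 1 is MSO-expressible by Lemma 10. For condition 2, treat the phases as additional propositions. Following them is then a precedence constraint. Apply Theorem 1 to its conjunction with $\neg\varphi$, and negate the resulting sentence. Quantifying over the phases gives an MSO sentence, and Proposition 1 concludes the proof. ∎

Without the restriction on patterns, locks leave no nontrivial decidable case.

**Theorem 6.** *Model checking L-DPNs against the full logic $\mathrm{MI}[\mathcal R]$ is decidable if and only if every member of $\mathcal R$ is trivial.*

*Proof.* A modality with a trivial relation can be rewritten in the form $\beta(\bar\varphi)$. If all relations are trivial, Theorem 5 therefore applies.

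Otherwise, Lemma 6 provides precedence constraints. Use the two teams of Section 5.3, with one lock for each clashing pair of colours. A worker acquires, in a fixed order, all locks involving its colour. It then performs two padded main events, *in* and *out*, and releases the locks in reverse order. Require all threads to run to completion, and require
$$\mathit{in}(A_i)\prec\mathit{in}(A_{i+1})\prec\mathit{out}(A_i)$$
for consecutive workers, and likewise for the $B$-team. Require also that the *in* events of $A_0,B_0$ precede those of $A_1,B_1$.

In a satisfying run, follow the pair $(i,j)$ of the last workers to have performed *in*. It starts at $(0,0)$ and advances by unit steps. While $i\le6n$ and $j\le6m$, both workers hold their locks, so they do not clash. Lemma 8(b) gives $g(\pi)=g'(\pi)$.

Conversely, suppose $g(\pi)=g'(\pi)$. After the initial thread, proceed in rounds. In round $i$, workers $A_i,B_i$ acquire their locks and perform *in*, and then $A_{i-1},B_{i-1}$ finish. Workers that do not exist are skipped. Workers that hold locks at the same time have indices differing by at most one. They share no lock: within a team their colours differ, and across teams they do not clash, by Lemma 8(a). This run respects locks and satisfies all requirements, which completes the reduction from Post's correspondence problem. ∎

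## References

1. R. Alur, K. Etessami, P. Madhusudan. A temporal logic of nested calls and returns. TACAS 2004.
2. R. Alur, P. Madhusudan. Adding nesting structure to words. J. ACM 56(3), 2009.
3. M. Bodirsky, J. Kára. The complexity of temporal constraint satisfaction problems. J. ACM 57(2), 2010.
4. A. Bouajjani, M. Müller-Olm, T. Touili. Regular symbolic analysis of dynamic networks of pushdown systems. CONCUR 2005.
5. L. Bozzelli, M. Křetínský, V. Řehák, J. Strejček. On decidability of LTL model checking for process rewrite systems. Acta Informatica 46(1), 2009.
6. K. M. Chandy, L. Lamport. Distributed snapshots: determining global states of distributed systems. ACM Trans. Comput. Syst. 3(1), 1985.
7. G. Fabiański, M. Pilipczuk, S. Siebertz, S. Toruńczyk. Progressive algorithms for domination and independence. STACS 2019. arXiv:1811.06799.
8. V. Kahlon, A. Gupta. An automata-theoretic approach for model checking threads for LTL properties. LICS 2006.
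9. V. Kahlon, A. Gupta. On the analysis of interacting pushdown systems. POPL 2007.
10. V. Kahlon, F. Ivančić, A. Gupta. Reasoning about threads communicating via locks. CAV 2005.
11. R. Lakenbrink, M. Müller-Olm, C. Ohrem, J. Gutsfeld. A navigation logic for recursive programs with dynamic thread creation. VMCAI 2024. arXiv:2310.19579.
12. P. Lammich, M. Müller-Olm, A. Wenner. Predecessor sets of dynamic pushdown networks with tree-regular constraints. CAV 2009.
13. C. Mascle, A. Muscholl, I. Walukiewicz. Model-checking parametric lock-sharing systems against regular constraints. CONCUR 2023. arXiv:2307.04925.
14. B. Monien. How to find long paths efficiently. Annals of Discrete Mathematics 25, 1985.
15. H.-V. Nguyen, T. Touili. CARET analysis of multithreaded programs. LOPSTR 2017.
16. M. O. Rabin. Decidability of second-order theories and automata on infinite trees. Trans. Amer. Math. Soc. 141, 1969.
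17. F. Song, T. Touili. Model checking dynamic pushdown networks. APLAS 2013.
18. F. Song, T. Touili. LTL model-checking for dynamic pushdown networks communicating via locks. CoRR, 2016.
19. W. Thomas. Languages, automata, and logic. Handbook of Formal Languages, vol. 3, Springer, 1997.
20. S. Toruńczyk, T. Zeume. Register automata with extrema constraints, and an application to two-variable logic. Logical Methods in Computer Science 18(1), 2022. arXiv:2101.03866.
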